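\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A One-Pass Algorithm for Locally 2-Optimal\\ Set Partition Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of splitting $N$ real numbers into two sets so that no movement of one or two elements brings the set sums closer. Gokcesu and Gokcesu showed that such a partition can be found in $O(N^2)$ time and $O(N)$ space. We give a simpler proof of this result, using a greedy algorithm that visits the gaps between consecutive inputs once, from the widest to the narrowest. The algorithm never restarts, so its time bound is immediate, and its correctness follows from two short invariants. The inputs may have any sign and precision. With a search tree, the same algorithm runs in $O(N\log N)$ time.
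\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Set Partition Problem}
The set partition problem asks whether a collection of numbers can be split into two parts of equal sum. It is NP-complete \cite{karp,garey}, so its optimization version, which asks for the two closest sums, is NP-hard. A more modest goal is a partition that no small change can improve. In this paper, the changes allowed are movements of at most two elements.

\subsection{Example Applications}
If the numbers are processing times, the problem is that of minimizing the makespan on two identical machines \cite{graham}. A locally 2-optimal partition is then a schedule that cannot be shortened by reassigning one or two jobs. The problem also models the choice of balanced teams \cite{hayes}, where local 2-optimality means in particular that no trade of one player for another makes the match more even.

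\subsection{Existing Algorithms}
The classical exact methods take exponential \cite{horowitz} or pseudo-polynomial \cite{garey} time. The greedy rule \cite{graham} and set differencing \cite{karmarkar} take $O(N\log N)$ time, but their outputs need not be locally 2-optimal. On the input $4,5,6,7,8$, they leave differences of $4$ and $2$, respectively, and in both cases one swap gives $0$.

For movements of a single element, Gokcesu and Gokcesu \cite{gg1} find a local optimum in $O(N\log N)$ time. For movements of two elements, Rohwedder, Safari and Vredeveld \cite{rohwedder} show that every sequence of improving steps has length $O(N^4)$.

The closest work is that of Gokcesu and Gokcesu \cite{gg3}, who find a locally 2-optimal partition of arbitrary reals in $O(N^2)$ time and $O(N)$ space. They append $N$ zeros to the input and apply their equal cardinality algorithm \cite{gg2}. It traverses the elements, makes the best swap for each, and restarts whenever the difference of the sums changes sign. The analysis shows that a traverse takes linear time in total, bounds the number of restarts by decomposing swaps into swaps of neighbors, and then examines the last traverse and the appended zeros. We know of no other proof of the quadratic bound.

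\subsection{Contributions}
We prove the result of \cite{gg3}, for the same inputs and the same notion of optimality, with a different algorithm. It makes one pass over the gaps between consecutive inputs and halts at the first sign change. There are no restarts to count and no best swaps to search for. The time bound needs no lemma, and each of the two ways of halting is settled by one invariant.

Several ingredients come from earlier work. Starting with everything in one set, working in decreasing order and halting at the first sign change is the scheme of \cite{gg1} for single movements. The passage to absolute values and the use of a dummy zero are in \cite{gg1,gg3}. The importance of consecutive differences, and the merging of two swaps with a common element, are in \cite{gg2,gg3}. Our contribution is to order the work by gaps instead of elements, and to accept a movement exactly when it overshoots by less than the current gap.

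\subsection{Organization}
The remaining sections are as follows:
\begin{itemize}
\item Section~\ref{sec:prob} defines the problem.
\item Section~\ref{sec:method} gives the algorithm and its invariants.
\item Section~\ref{sec:analyses} completes the proof of the main result.
\item Section~\ref{sec:ext} adds an $O(N\log N)$ implementation and a version that starts from a given partition. The main proof uses neither.
\item Section~\ref{sec:disc} concludes.
\end{itemize}

\section{Locally 2-Optimal Set Partition Problem}\label{sec:prob}
The input is a list of real numbers $x_1,\ldots,x_N$, with repetitions allowed. As in \cite{gg3}, an arithmetic operation or a comparison takes unit time, and a number takes unit space. A partition of the indices $\{1,\ldots,N\}$ into sets $A$ and $B$ has the difference
\begin{align}
\Delta=\sum_{n\in A}x_n-\sum_{n\in B}x_n.\label{eq:delta}
\end{align}

\begin{definition}\label{def:opt}
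A partition is locally 2-optimal if $|\Delta|$ cannot be decreased by moving at most two indices, each to its opposite set.
\end{definition}

Moving an index negates its term in \eqref{eq:delta}. Hence, local 2-optimality depends only on these signed terms, which stay the same if we both negate $x_n$ and move $n$. We may therefore solve the problem for the absolute values, and move the indices of the negative inputs at the end. After sorting, we assume
\begin{align*}
0=x_0\le x_1\le\cdots\le x_N,
\end{align*}
where the dummy index $0$ belongs to neither set. For $1\le k\le N$, \emph{gap $k$} lies between the indices $k-1$ and $k$, and has the width
\begin{align*}
g_k=x_k-x_{k-1}.
\end{align*}

\section{Finding a Locally 2-Optimal Solution\\ in One Pass}\label{sec:method}
An \emph{exchange} is a pair $(p,q)$ with $0\le p<q$, $p\notin A$ and $q\in A$. Performing it moves $q$ to $B$ and, unless $p=0$, moves $p$ to $A$. Its \emph{outcome} is the difference it would produce,
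\begin{align*}
\Delta-2(x_q-x_p).
\end{align*}
It \emph{crosses} gap $k$ if $p<k\le q$. The algorithm is:
\begin{enumerate}
\item Set $A=\{1,\ldots,N\}$, $B=\emptyset$ and $\Delta=\sum_n x_n$.
\item Visit the gaps in order of nonincreasing width. At gap $k$, repeat the following:
\begin{enumerate}
\item Let $p<k$ be the largest index not in $A$, and let $q\ge k$ be the smallest index in $A$.
\item If there is no such $q$, or the outcome of $(p,q)$ is at most $-g_k$, declare gap $k$ \emph{finished} and go to the next gap.
\item Otherwise, perform $(p,q)$ and update $\Delta$. If now $\Delta<0$, halt.
\end{enumerate}
\item When all gaps are finished, halt.
\end{enumerate}

For example, the input $10,11,13,17$ has the widths $10,1,2,4$. At gap $1$, the numbers $10$ and $11$ move to $B$, and $\Delta$ falls from $51$ to $9$. The next outcome, $-17$, is rejected. At gap $4$, the numbers $11$ and $17$ are swapped, and the algorithm halts with $\Delta=-3$.

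We call $k$ a \emph{start} of a set if the set contains $k$ but not $k-1$. Local optimality can be checked at the starts alone.

\begin{proposition}\label{prop:start}
Let $H\in\{A,B\}$ be the set with the larger sum (either one in a tie). If $g_k\ge|\Delta|$ for every start $k$ of $H$, the partition is locally 2-optimal.
\end{proposition}
\begin{proof}
A movement that takes a net amount $t$ out of $H$ decreases $|\Delta|$ only if $0<t<|\Delta|$. Suppose $t>0$, so that some $q$ leaves $H$. If another index enters $H$, call it $p$, and otherwise let $p=0$. In both cases $p<q$ and $t\ge x_q-x_p$. Since $p\notin H$ and $q\in H$, some start $k$ of $H$ satisfies $p<k\le q$. Thus, $t\ge g_k\ge|\Delta|$.
\end{proof}

The next two statements hold throughout the run.

\begin{lemma}\label{lem:B}
If $\ell$ is a start of $B$, then gap $\ell$ is finished or is being visited.
\end{lemma}
\begin{proof}
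Initially, $B$ is empty. Performing $(p,q)$ at gap $k$ can create a start of $B$ only at $q$ or at $p+1$. By Step 2a, if $q>k$ then $q-1\in B$, and if $p+1<k$ then $p+1\in A$. So the only possible new start is $k$.
\end{proof}

\begin{lemma}\label{lem:A}
Every exchange that crosses a finished gap $\ell$ has outcome at most $-g_\ell$.
\end{lemma}
\begin{proof}
If any exchange crosses the current gap, the one in Step 2a has the largest outcome. Hence, the claim holds when $\ell$ is declared finished. Suppose it holds just before some $(p,q)$ is performed, and let $(p',q')$ be an exchange crossing $\ell$ just after.

If $p'=q$ or $q'=p$, the two exchanges together amount to the single exchange $(p,q')$ or $(p',q)$, respectively. That exchange was available before, crosses $\ell$, and had the outcome that $(p',q')$ has now. Otherwise, $(p',q')$ itself was available before, and its outcome has not increased because $\Delta$ has not.
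\end{proof}

\section{Analyses of the Running Time and the Output}\label{sec:analyses}
The following two theorems together give the main result of \cite{gg3}.

\begin{theorem}\label{thm:time}
The algorithm halts in $O(N^2)$ time and uses $O(N)$ space.
\end{theorem}
\begin{proof}
Sorting the inputs and the widths takes $O(N\log N)$ time. During the visit to gap $k$, the index $q$ increases after every exchange, and $p$ never increases. Both are therefore found by a single scan outward from $k$, so each of the at most $N$ visits takes $O(N)$ time. We store a constant number of arrays of length $O(N)$.
\end{proof}

\begin{theorem}\label{thm:opt}
The output of the algorithm is locally 2-optimal.
\end{theorem}
\begin{proof}
Suppose the algorithm halts in Step 2c at gap $k$. Then $-g_k<\Delta<0$, so $B$ has the larger sum. By Lemma~\ref{lem:B} and the order of the visits, every start $\ell$ of $B$ has $g_\ell\ge g_k>|\Delta|$.

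Otherwise, $\Delta\ge0$ and all gaps are finished. For every start $\ell$ of $A$, the pair $(\ell-1,\ell)$ is an exchange crossing $\ell$. Lemma~\ref{lem:A} gives $\Delta-2g_\ell\le-g_\ell$, that is, $g_\ell\ge\Delta$.

In both cases, Proposition~\ref{prop:start} applies.
\end{proof}

\section{Extensions of the Algorithm}\label{sec:ext}
The same two invariants also give a better running time.

\begin{theorem}\label{thm:fast}
The algorithm can be implemented in $O(N\log N)$ time and $O(N)$ space.
\end{theorem}
\begin{proof}
The finished gaps cut $\{0,\ldots,N\}$ into intervals. Between visits, Lemma~\ref{lem:B} shows that $A$ meets each interval $[u,v]$ in a final segment $[m,v]$, where $u\le m\le v+1$. We represent $A$ by the triples $(u,m,v)$, kept in a balanced search tree.

To visit gap $k$, find the interval $[u,v]$ containing $k-1$ and $k$. An exchange that crosses $k$ and reaches outside $[u,v]$ also crosses a finished gap $\ell$. By Lemma~\ref{lem:A}, its outcome is at most $-g_\ell\le-g_k$, so it would be rejected. We thus begin with
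\begin{align*}
p=\min(k,m)-1,\qquad q=\max(k,m),
\end{align*}
and set $p\leftarrow\max(p-1,0)$ and $q\leftarrow q+1$ after each exchange. The visit ends as in Step 2, or as soon as $p<u$ or $q>v$. We then replace the triple by $(u,p+1,k-1)$ and $(k,q,v)$. The cost is $O(\log N)$ per visit and $O(1)$ per exchange.

At most $N$ exchanges have $p=0$, since these decrease $|A|$ and the others preserve it. The other exchanges of a visit use distinct indices in each of $[u,k-1]$ and $[k,v]$. Charge each to its index in the smaller of these two parts. This is the standard smaller-half argument: whenever an index is charged, its interval shrinks by at least half. Hence, each index is charged at most $\log_2(N+1)$ times.
\end{proof}

The algorithm of \cite{gg3} may be started from any partition, and its output is no worse than that partition. This guarantee can also be kept.

\begin{theorem}\label{thm:warm}
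Given a partition with difference $\Delta_0$, a locally 2-optimal partition with $|\Delta|\le|\Delta_0|$ can be found in $O(N\log N)$ time and $O(N)$ space.
\end{theorem}
\begin{proof}
Apply the reduction of Section~\ref{sec:prob} to the given partition, and name the sets so that $\Delta_0\ge0$. Call the gaps of width at least $\Delta_0$ \emph{walls}. They cut $\{0,\ldots,N\}$ into blocks. In place of Step 1, put all nonzero indices of the first block into $A$. In every other block, shift the members of $A$ to the highest positions, keeping their number. Now $\Delta\ge\Delta_0\ge0$, and every start of $B$ is a wall.

Run Step 2, treating the walls as finished and rejecting every exchange that crosses one. By the same proofs, Lemma~\ref{lem:B} holds, Lemma~\ref{lem:A} holds for exchanges within a block, and the bounds of Theorem~\ref{thm:fast} hold. If the run halts in Step 2c at gap $k$, the proof of Theorem~\ref{thm:opt} applies unchanged, and $|\Delta|<g_k<\Delta_0$.

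Otherwise, $\Delta\ge0$, and that proof gives $\Delta\le g_\ell$ for every start $\ell$ of $A$ that is not a wall. If there is such a start, then $\Delta<\Delta_0$. If there is none, then $A$ misses the first block and occupies the lowest positions of every other block, in its original number, so $\Delta\le\Delta_0$. In either case $\Delta\le g_\ell$ at the walls as well, and Proposition~\ref{prop:start} applies.
\end{proof}

\section{Conclusion}\label{sec:disc}
One greedy pass over the gaps, widest first, produces a locally 2-optimal partition of arbitrary real numbers. This gives a short proof of the $O(N^2)$ time and $O(N)$ space bounds of \cite{gg3}, in which the sign of the difference changes at most once. With a search tree, the running time drops to $O(N\log N)$.

\end{document}
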